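# SpanRound: Orthonormality to Nearly Twice the Working Precision for LoRA Bases of Large Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Landing methods for Stiefel-constrained low-rank adaptation (LoRA) drive the violation $\|B^\top B-I\|$ to zero in exact arithmetic. When $B\in\mathbb R^{m\times r}$ is stored with unit roundoff $u$, entrywise rounding can leave a violation of order $u$. We determine how far the freedom to refactor the product $BA$ lowers this floor, for fixed $m>r$ as $u\to0$. For $r\ge3$, every $r$-dimensional subspace is within $O(u)$ of the span of a floating-point matrix with violation $O(u^{2/(1+\mu_r)})$, where $\mu_r=\min\{(r+1)/(2r),\,2/\sqrt r\}$. This exponent exceeds one and tends to two. Conversely, exponent one is optimal at ranks one and two, and no exponent above $2r/(r+1)$ is possible at accuracy $O(u)$ when $m\ge3r^2+r$. As an application, under the regularity assumptions of the ProLand optimizer and with only the factors rounded, $\frac{1+\mu_r}{2}\log_2T+O(1)$ significant bits preserve its deterministic $T$-step rates. Up to additive constants, entrywise rounding needs $\log_2T$ bits in the worst case, and every method needs $\frac12\log_2T$.

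## 1 Introduction

LoRA trains a weight increment in the factored form $BA$ (Hu et al., 2022). Several recent optimizers require $B$ to have orthonormal columns. Landing methods enforce this requirement gradually, so their guarantees bound both stationarity and constraint violation.

ProLand (Zhou et al., 2026) makes the violation quadratic in the step size. With exact gradients and a well-conditioned factor $A$, it reaches stationarity $O(T^{-1/2})$ and violation $O(T^{-1})$ in $T$ steps. The guarantee thus asks for twice as many correct digits in the constraint as in the solution. It is proved in exact arithmetic, whereas the accompanying ablations store the factors in BF16. If $B$ has $p$ significant bits, standard rounding gives accuracy $u=2^{-p}$ in both quantities, and feasibility becomes the bottleneck.

We ask how far the violation can be reduced at a given storage precision. The loss is unchanged when $(B,A)$ is replaced by $(BQ,Q^\top A)$ for orthogonal $Q$, so a storage rule has to preserve only the span of $B$. We construct a rule, **SpanRound**, that uses this freedom in two ways.

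**First, a generic rotation refines the set of attainable Gram matrices.** Rounding errors that rotate the basis within its span are harmless to first order, so they may be much larger than $u$. For $r\ge3$, the resulting candidates always include one whose violation is polynomially smaller than $u$.

**Second, a banded rotation exposes the fine spacing of floating-point numbers near zero.** At large rank, a rotation can make almost $r^2/2$ entries vanish. Corrections in these entries are stored to nearly $2p$ bits of absolute accuracy. They repair all but $O(r^{3/2})$ of the orthonormality equations, and enough rotational freedom remains for the rest.

Let $\alpha_{m,r}$ be the supremum of the exponents $\alpha$ such that every subspace can be stored with error $O(u)$ and violation $O(u^\alpha)$. For $m>r$ we prove
$$
\alpha_{m,1}=\alpha_{m,2}=1,\qquad
\alpha_{m,r}\ge\max\Big\{\frac{4r}{3r+1},\;2-\frac4{\sqrt r}\Big\}\quad(r\ge3),
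$$
and for $m\ge3r^2+r$ we prove $\alpha_{m,r}\le2-2/(r+1)$. The usual floor can therefore be broken exactly when $r\ge3$, and the limiting exponent two is optimal. Under ProLand's assumptions, this nearly halves the worst-case precision needed for its deterministic guarantee at large rank.

These results are asymptotic in $p$. The constants in the construction depend on $m$ and $r$ and are not explicit, and SpanRound solves a lattice problem in dimension $mr$. We make no claim of a practical gain in BF16.

### 1.1 Related Work and Positioning

Landing was introduced by Ablin and Peyré (2022) and applied to LoRA by Zhang et al. (2026). Zeng et al. (2026) and Zhou et al. (2026) obtain violations quadratic in the step size, and Javaloy and Vergari (2026) obtain a higher order by correcting after the step. These bounds concern real-valued iterates. In floating point, the standard guarantee is orthonormality to $O(u)$, as for Householder QR (Higham, 2002). We know of no earlier $o(u)$ bound that holds for every subspace at accuracy $O(u)$.

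For a single vector, Sardari (2019) shows that integer points on spheres in at least five variables have optimal covering scale the square root of the radius, up to an arbitrarily small power. The obstruction is a repulsion effect going back to Wright (1937). Our rank-one lower bound is this classical effect. We show that it persists for planes and can be overcome from rank three on. Gribonval et al. (2023) exploit the scaling freedom of a rank-one product to reduce floating-point error, and Chee et al. (2023) rotate weights before quantizing. Neither addresses orthonormality of the stored factor.

Linearizing a manifold and searching a lattice is the method of Elkies (2000). Beresnevich (2012) uses the nondivergence theorem of Kleinbock and Margulis (1998) to find rational points near manifolds. Aka et al. (2018) identify intersections with fixed subspaces as the obstruction for families of linear forms, and Definition 3.1 follows their criterion. What we add is the rotation families that satisfy it, the use of floating-point zeros, and bounds uniform over all target subspaces.

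## 2 Problem Setup and Preliminaries

Fix $m>r\ge1$ and $n\ge r$. We minimize $f(BA)$ over $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$ subject to $C(B):=B^\top B-I_r=0$. Set $P_B=BB^\dagger$, $P_A=A^\dagger A$, and
$$
\Pi_{B,A}Z=P_BZ+(I-P_B)ZP_A,\qquad R=\Pi_{B,A}\nabla f(BA).
$$
Following Zhou et al. (2026), stationarity is $\|R\|_*$ and violation is $\|C(B)\|$. An unmarked matrix norm is the operator norm.

For an $r$-dimensional subspace $V\subset\mathbb R^m$ with orthogonal projector $P_V$, let $\operatorname{dist}(B,V)=\|P_B-P_V\|$. Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$. Implied constants may depend on the dimensions and on the constants in the stated assumptions, but never on $p$, $V$, or $T$.

**The ProLand step.** Given a gradient estimate $G_t$ and $\Pi_t=\Pi_{B_t,A_t}$, ProLand computes
$$
\bar H_t=\beta\Pi_t\bar H_{t-1}+(1-\beta)\Pi_tG_t,\qquad J_t=\beta\bar H_t+(1-\beta)\Pi_tG_t,\qquad Y_t=\operatorname{polar}(J_t),
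$$
$$
\tilde A_t=A_t-\gamma B_t^\dagger Y_t,\qquad
\tilde B_t=B_t-\gamma(I-P_{B_t})Y_tA_t^\dagger-\rho B_tC(B_t).\tag{1}
$$

**Storage model.** The floats are $\mathbb F_p=\{z2^e:z,e\in\mathbb Z,\ |z|\le2^p\}$, where $p\ge1$ and $u=2^{-p}$. They have three properties:

- **(F1)** Rounding to nearest satisfies $|\operatorname{fl}(x)-x|\le u|x|$.
- **(F2)** Every multiple of $2u$ in $[-2,2]$ is a float.
- **(F3)** Distinct floats satisfy $|x-y|\ge u\max\{|x|,|y|\}$.

Only the stored factors are rounded. Momentum and intermediate computations are exact. Entries below $u^2$ can be set to zero without affecting our upper bounds, so $O(\log p)$ exponent bits suffice.

## 3 The SpanRound Method

SpanRound chooses a basis of $V$ and then finds a nearby lattice point, in a norm that penalizes first-order changes of the Gram matrix.

**Triangular basis.** By the Cauchy–Binet formula, an orthonormal basis of $V$ has an $r\times r$ minor of magnitude at least $\binom mr^{-1/2}$. Reorder the rows so that this is the top block, and make the block upper triangular by an orthogonal change of basis. The resulting matrix $U$ lies in the compact set
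$$
\mathcal T=\Big\{U:\ U^\top U=I,\ \text{the top block }U_0\text{ is upper triangular},\ |\det U_0|\ge\tbinom mr^{-1/2}\Big\}.
$$

**Rotation families.** Let $\mathcal H_d$ be the space of $r\times r$ matrices that vanish on $\mathcal Z=\{(i,j):j+d<i\le r\}$. Since $U_0$ is invertible and upper triangular,
$$
X\in\mathcal H_d\iff UX\text{ vanishes on }\mathcal Z.\tag{2}
$$

**Definition 3.1.** A *$(d,\mu)$-family* is a map $Q:\mathbb R^\ell\to O(r)\cap\mathcal H_d$ with two properties. Its entries are rational functions with a common denominator that is at least one everywhere. For every subspace $\mathcal U\subseteq\mathcal H_d$, some $x$ in the unit ball satisfies
$$
\dim\{X\in\mathcal U:\ Q(x)^\top X\text{ is symmetric}\}\le\mu\dim\mathcal U.\tag{3}
$$

**Weighted rounding.** For orthonormal $B$, the space $\mathbb R^{m\times r}$ is the orthogonal sum of
$$
\mathcal E_{\rm s}=\{BS:S^\top=S\},\qquad \mathcal E_{\rm a}=\{BS:S^\top=-S\},\qquad \mathcal E_\perp=\{Z:B^\top Z=0\}.
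$$
To first order, these directions change the Gram matrix, rotate the basis, and move the span, respectively. For $0<\mu<1$, set
$$
\eta=u^{(1-\mu)/(1+\mu)},\qquad K=u^{-\mu/(1+\mu)},\qquad\text{so that}\quad \eta u=(Ku)^2=u^{2/(1+\mu)}.\tag{4}
$$
Let $\mathsf M_B$ act on the three spaces as multiplication by $\eta$, $K$, and $1$. Let $\mathcal L$ be the lattice of matrices with entries in $2u\eta^{mr}\mathbb Z$ on $\mathcal Z$ and in $2u\mathbb Z$ elsewhere.

> **Algorithm 1: SpanRound**
>
> **Require:** a subspace $V$, a precision $p$, a $(d,\mu)$-family $Q$, and a threshold $c_\star$.
>
> 1. Reorder the rows and choose a basis $U\in\mathcal T$ of $V$.
> 2. Draw $x$ uniformly from the unit ball and set $B\gets UQ(x)$.
> 3. Find $B'\in\mathcal L$ minimizing $\|\mathsf M_B^{-1}(B'-B)\|_{\rm F}$.
> 4. If the minimum exceeds $c_\star u$, go to step 2.
> 5. Return $\operatorname{fl}(B')$ in the original row order.

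For $r\le2$, SpanRound simply rounds an orthonormal basis of $V$ entrywise.

**Use within ProLand.** After the step (1), store
$$
B_{t+1}=\operatorname{SpanRound}(\operatorname{range}\tilde B_t),\qquad A_{t+1}=\operatorname{fl}(B_{t+1}^\top\tilde B_t\tilde A_t).\tag{5}
$$
ProLand keeps its momentum in the product space, so the change of basis requires no further adjustment.

## 4 Theoretical Analysis

We first state which families exist, then the storage guarantee, and finally its effect on convergence. Define
$$
\mu_1=\mu_2=1,\qquad \mu_r=\min\Big\{\frac{r+1}{2r},\frac2{\sqrt r}\Big\}\quad(r\ge3).
$$

**Proposition 4.1 (Rotation families).**

**(i) Full rotations.** For $r\ge3$, there is an $\big(r-1,\frac{r+1}{2r}\big)$-family.

**(ii) Banded rotations.** If $r=n_1+d+n_2$ with positive integers $n_1,d,n_2$, there is a $(d,\mu)$-family with
$$
\mu=\max\Big\{\frac1{d+1},\ 1-\frac{n_1n_2}{(n_1+d)(n_2+d)}\Big\}.
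$$

In particular, every $r\ge3$ admits a $(d,\mu_r)$-family for some $d$.

**Theorem 4.2 (Storage of an arbitrary subspace).** Fix $m>r$. For a suitable family and threshold, and all $p\ge p_0(m,r)$, SpanRound maps every $r$-dimensional subspace $V$ to a matrix $\hat B\in\mathbb F_p^{m\times r}$ with
$$
\operatorname{dist}(\hat B,V)=O(u),\qquad \|C(\hat B)\|=O\big(u^{2/(1+\mu_r)}\big).
$$
Each draw is accepted with probability at least $1/2$. For $r\ge3$, distance $O(u)$ and violation $O(u^{4r/(3r+1)})$ are also attainable on the fixed-point grid $2u\mathbb Z$.

By lattice duality, step 3 can fail only if a nonzero integer matrix of moderate size vanishes on $\mathcal Z$ and lies very close to $\mathcal E_{\rm s}$. Condition (3) prevents this from happening for most rotations. The proofs are in Appendices A and B.

**Assumption 4.1 (Regularity).** The objective is bounded below and $L$-smooth. Conditionally on the past, $G_t$ is unbiased with variance at most $\sigma^2$. Almost surely, $a_-\le\sigma_r(A_t)\le\|A_t\|\le A_{\max}$ for $0\le t\le T$, with $a_->0$, and $\bar H_{-1}$ is bounded. All these bounds are independent of $T$.

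These are the regularity conditions of Zhou et al. (2026), imposed on the stored trajectory.

**Theorem 4.3 (ProLand with rounded factors).** Run (1) and (5) under Assumption 4.1, with $0<\rho\le1/2$ and $B_0$ produced by SpanRound. Suppose $u\le\gamma^{1+\mu_r}$, and draw $\hat t$ independently and uniformly from $\{0,\dots,T-1\}$. For all large $T$:

**(i) Deterministic case.** With exact gradients, fixed $\beta\in[0,1)$, and $\gamma\asymp T^{-1/2}$,
$$
\mathbb E\|R_{\hat t}\|_*=O(T^{-1/2}),\qquad \max_t\|C(B_t)\|=O(T^{-1}).
$$

**(ii) Stochastic case.** With $1-\beta\asymp T^{-1/2}$ and $\gamma\asymp T^{-3/4}$,
$$
\mathbb E\|R_{\hat t}\|_*=O(T^{-1/4}),\qquad \max_t\|C(B_t)\|=O(T^{-3/2}).
$$

Thus $p=\frac{1+\mu_r}2\log_2T+O(1)$ bits suffice in (i). Appendix C contains the proof.

## 5 Lower Bounds

The next theorem concerns all floating-point matrices, however they are computed.

**Theorem 5.1 (Limits of floating-point storage).** Let $m>r$.

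**(i) Accuracy.** For every $p$, there is $V$ such that every $B\in\mathbb F_p^{m\times r}$ with $\|C(B)\|\le1/2$ has $\operatorname{dist}(B,V)\ge u/(18\sqrt r)$.

**(ii) Ranks one and two.** If $r\le2$, then for every $p$ there is $V$ such that every $B\in\mathbb F_p^{m\times r}$ satisfies
$$
\operatorname{dist}(B,V)>\sqrt u/100\qquad\text{or}\qquad\|C(B)\|>u/100.
$$

**(iii) Every rank.** Let $m\ge3r^2+r$, and fix $\Lambda>0$ and $\alpha>2r/(r+1)$. For uniformly random $V$, the probability that some $B\in\mathbb F_p^{m\times r}$ has $\operatorname{dist}(B,V)\le\Lambda u$ and $\|C(B)\|\le u^\alpha$ tends to zero as $p\to\infty$.

These bounds transfer to optimization through the quadratics $f_V(W)=\frac12\|W-[U\ \ 0]\|_{\rm F}^2$, where $U$ is an orthonormal basis of $V$.

**Corollary 5.2 (Necessary precision).**

**(i) Arbitrary methods.** Suppose a method returns $B\in\mathbb F_p^{m\times r}$ and $A$ with $\sigma_r(A)\ge a_-$, and attains $\mathbb E\|R\|_*=O(T^{-1/2})$ and $\mathbb E\|C(B)\|=O(T^{-1})$ uniformly over the $f_V$. Then $p\ge\frac12\log_2T-O(1)$. If $r\le2$, then $p\ge\log_2T-O(1)$.

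**(ii) Entrywise rounding.** Follow the step (1), with exact gradients and any parameters, by any entrywise rounding that leaves floats unchanged. For every $r$ and $p$, there are an objective $f_V$ and a feasible initialization such that every iterate with $\operatorname{rank}A_t=r$ satisfies
$$
\|R_t\|_*>\sqrt u/100\qquad\text{or}\qquad\|C(B_t)\|>u/100.
$$
Under Assumption 4.1, this implementation therefore needs $p\ge\log_2T-O(1)$ for the deterministic rates at every rank.

Part (ii) covers both nearest and stochastic rounding. The proofs are in Appendix D.

## 6 Conclusion

From rank three on, the choice of factorization allows a stored basis to be orthonormal beyond its working precision while its span keeps the optimal accuracy. The best violation exponent is one at ranks one and two, and it tends to two for tall bases of large rank. We have not determined it at any fixed $r\ge3$. For $m\ge3r^2+r$, the remaining gap is $2/(r+1)\le2-\alpha_{m,r}\le4/\sqrt r$. We also do not claim that the precision in the stochastic case is optimal.

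## References

- P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.
- M. Aka, E. Breuillard, L. Rosenzweig, and N. de Saxcé. Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.* 28, 2018.
- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
- V. Beresnevich. Rational points near manifolds and metric Diophantine approximation. *Ann. of Math.* 175, 2012.
- V. Bernik, D. Kleinbock, and G. Margulis. Khintchine-type theorems on manifolds: the convergence case for standard and multiplicative versions. *Int. Math. Res. Not.*, 2001.
- J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.
- N. Elkies. Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction. *ANTS-IV*, 2000.
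- R. Gribonval, T. Mary, and E. Riccietti. Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations. Preprint, 2023.
- N. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- A. Javaloy and A. Vergari. An embarrassingly simple way to optimize orthogonal matrices at scale. arXiv:2602.14656, 2026.
- D. Kleinbock and G. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148, 1998.
- N. T. Sardari. Optimal strong approximation for quadratic forms. *Duke Math. J.* 168, 2019.
- E. M. Wright. The representation of a number as a sum of four "almost equal" squares. *Quart. J. Math.* 8, 1937.
- Y. Zeng, Q. Deng, D. Ge, and Y. Ye. Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold. arXiv:2610.41406, 2026.
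- Y. Zhang, J. Hu, Z. Lai, L. Lin, and Z. Wen. Retraction-free optimization over the Stiefel manifold for the LoRA fine-tuning. arXiv:2607.25299, 2026.
- C. Zhou, Y. Zeng, Q. Deng, D. Ge, and Y. Ye. ProLand: A new infeasible manifold optimization method for LoRA fine-tuning. arXiv:2611.00236, 2026.

## A Construction of the Rotation Families

This appendix proves Proposition 4.1. Both families rely on averaging and genericity.

**Averaging.** Two subspaces satisfy $\dim(\mathcal U\cap\mathcal E)\le\operatorname{tr}(P_{\mathcal U}P_{\mathcal E})$. Hence, if $\mathcal E$ is random with $\mathbb EP_{\mathcal E}=\mu\,\mathrm{Id}$, some realization has $\dim(\mathcal U\cap\mathcal E)\le\mu\dim\mathcal U$.

**Genericity.** We parametrize each special orthogonal group by the Cayley map $\Omega\mapsto(I+\Omega)(I-\Omega)^{-1}$ on skew matrices. Its image is dense, and its denominator $\det(I-\Omega)$ is at least one. Suppose a matrix depends polynomially on finitely many rotations and has rank at least $k$ for one choice of them. Then it has rank at least $k$ for *generic* Cayley parameters, meaning outside the zero set of a nonzero polynomial. Finitely many such conditions hold simultaneously at some point of the unit ball.

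### A.1 Full Rotations

Let $Q$ range over $SO(r)$ with $r\ge3$. The orthogonal projector onto $\{X:Q^\top X\text{ is symmetric}\}$ is $X\mapsto\frac12(X+QX^\top Q)$.

Take $Q$ Haar distributed. If $i\ne b$, negating row $i$ and a third row shows that $\mathbb E[Q_{ia}Q_{bj}]=0$. The same argument on columns applies if $a\ne j$. Since $\mathbb EQ_{ij}^2=1/r$, we obtain $\mathbb E[QX^\top Q]=X/r$. The mean projector is therefore $\frac{r+1}{2r}\mathrm{Id}$. Averaging and genericity give (3), which proves (i).

### A.2 Staircase Blocks

For $k\ge1$, write $Q_1Q_2\cdots Q_k=[F\ \ N]\in SO(k+d)$. Here $Q_j$ is a rotation of coordinates $j,\dots,j+d$, and $F$ has $k$ columns.

**Lemma A.1.** These matrices have the following properties.

1. Column $j$ of $F$ vanishes below row $j+d$, and generically $F_{j+d,j}\ne0$.
2. The possible values of column $j$ span a space of dimension at least $d+1$.
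3. The range of $N$ can be any $d$-dimensional subspace.

*Proof.* Column $j$ is $Q_1\cdots Q_je_j$, and these factors act only on the first $j+d$ coordinates. Only $Q_j$ touches coordinate $j+d$, so $F_{j+d,j}=(Q_j)_{j+d,j}$. This proves 1. Taking $Q_1=\dots=Q_{j-1}=I$ proves 2.

For 3, fix a $d$-dimensional subspace $\mathcal N$. Some unit vector supported on the first $d+1$ coordinates is orthogonal to it. Choose $Q_1e_1$ to be that vector. Then $Q_1^\top\mathcal N\subseteq e_1^\perp$, and we repeat on the remaining coordinates. After $k$ steps, $Q_k^\top\cdots Q_1^\top\mathcal N$ is the span of the last $d$ coordinate vectors. ∎

### A.3 Banded Rotations

Take staircase blocks $[F\ \ N]$ and $[F'\ \ N']$ with $k=n_1$ and $k=n_2$, using separate parameters. In the second block, reverse the order of the rows and of the columns of $F'$. Then $F'^\top$ is upper trapezoidal with generically nonzero diagonal. Define
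$$
Q=\begin{pmatrix}F&NN'^\top\\0&F'^\top\end{pmatrix},
$$
with row blocks of sizes $n_1+d,\,n_2$ and column blocks of sizes $n_1,\,n_2+d$. Since $F^\top N=0$ and $F'F'^\top+N'N'^\top=I$, this matrix is orthogonal.

The space $\mathcal H_d$ consists of the matrices
$$
X=\begin{pmatrix}X_1&X_2\\0&X_3\end{pmatrix}
$$
in which column $j$ of $X_1$ vanishes below row $j+d$ and $X_3$ is upper trapezoidal. In particular, $Q\in\mathcal H_d$. Call the columns of $X_1$ and the rows of $X_3$ the *slices* of $X$.

**Lemma A.2.** For generic parameters, every $X\in\mathcal H_d$ with $Q^\top X$ symmetric satisfies $F^\top X_2F'=0$. If also $X_2=0$, then every slice of $X$ is a multiple of the corresponding slice of $Q$.

*Proof.* We have
$$
Q^\top X=\begin{pmatrix}F^\top X_1&F^\top X_2\\N'N^\top X_1&N'N^\top X_2+F'X_3\end{pmatrix}.
$$
Symmetry gives $F^\top X_2=X_1^\top NN'^\top$. Multiplying by $F'$ proves the first claim.

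Suppose $X_2=0$. Then $N^\top X_1=0$, so $X_1=FS$ with $S=F^\top X_1$ symmetric. Deleting the first $d$ rows of $F$ and $X_1$ leaves upper triangular matrices, and the first is generically invertible. Thus $S$ is upper triangular, hence diagonal.

Likewise, symmetry of $F'X_3$ gives $X_3=S'F'^\top$ with $S'=X_3F'$ symmetric. Comparing the first $n_2$ columns shows that $S'$ is upper triangular, hence diagonal. ∎

*Proof of Proposition 4.1(ii).* Fix $\mathcal U\subseteq\mathcal H_d$. Let $\mathcal U'$ and $\mathcal U_0$ be the image and kernel of $X\mapsto X_2$ on $\mathcal U$. Let $\mathcal E=\{X:Q^\top X\text{ is symmetric}\}$. By Lemma A.2, generically
$$
\dim(\mathcal U\cap\mathcal E)\le\dim\{Z\in\mathcal U':F^\top ZF'=0\}+\dim(\mathcal U_0\cap\mathcal E).\tag{6}
$$

For the first term, the projector onto $\{Z:F^\top ZF'=0\}$ is $Z\mapsto Z-FF^\top ZF'F'^\top$. By Lemma A.1(3), we may take the ranges of $N$ and $N'$ independent and uniform. The mean projector is then $\big(1-\frac{n_1n_2}{(n_1+d)(n_2+d)}\big)\mathrm{Id}$. By averaging, the first term is generically at most $\mu\dim\mathcal U'$.

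For the second term, order the slices, and let $g_i$ be the $i$th slice of $Q$. For $i\ge1$, let $\mathcal U_i$ consist of the $i$th slices of those $X\in\mathcal U_0$ whose earlier slices vanish. Then $\sum_{i\ge1}\dim\mathcal U_i=\dim\mathcal U_0$. Applying the same decomposition to $\mathcal U_0\cap\mathcal E$ and using Lemma A.2 gives
$$
\dim(\mathcal U_0\cap\mathcal E)\le\#\{i\ge1:g_i\in\mathcal U_i\}.
$$
By Lemma A.1(2), generically $g_i\notin\mathcal U_i$ whenever $\dim\mathcal U_i\le d$. The second term is therefore at most $\dim\mathcal U_0/(d+1)$. Substituting both bounds into (6) proves (3).

Finally, for $r\ge4$ take $d=\lfloor\sqrt r/2\rfloor$ and $|n_1-n_2|\le1$. Then $n_i+d\ge r/2$, so
$$
\mu\le\max\{1/(d+1),\,4d/r\}\le2/\sqrt r.
$$
Together with (i), this gives a $(d,\mu_r)$-family for every $r\ge3$. ∎

## B Analysis of the Lattice Step

This appendix proves Theorem 4.2. We first show that the dual lattice has no short vector and then deduce that a close lattice point exists.

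### B.1 Two Results from the Geometry of Numbers

**Nondivergence.** Fix integers $k,\ell,g\ge1$ and $c_0>0$. There is $c_1>0$ with the following property. Let $h:\mathbb R^\ell\to GL_k(\mathbb R)$ have polynomial entries of degree at most $g$, and suppose
$$
\max_{\|x\|\le1}\|h(x)z_1\wedge\dots\wedge h(x)z_j\|\ge c_0
$$
for all $1\le j\le k$ and all linearly independent $z_1,\dots,z_j\in\mathbb Z^k$. Then, for at least half of the unit ball by volume, every nonzero vector of $h(x)\mathbb Z^k$ has length at least $c_1$.

This is the polynomial case of Kleinbock and Margulis (1998, Theorem 5.2). Polynomials of bounded degree satisfy the goodness hypothesis of that theorem by Bernik et al. (2001, Section 3).

**Transference** (Banaszczyk, 1993). If every nonzero vector of a full-rank lattice in $\mathbb R^k$ has length at least $c$, then every point of $\mathbb R^k$ is within $k/c$ of the dual lattice.

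### B.2 A Uniform Bound on Exterior Products

Fix a $(d,\mu)$-family with $0<\mu<1$. Write $\mathsf M(x)=\mathsf M_{UQ(x)}$. Let $\mathsf D$ multiply the entries on $\mathcal Z$ by $\eta^{-mr}$ and fix the others.

**Lemma B.1.** There is $c_0>0$, independent of $p$ and $U\in\mathcal T$, such that all linearly independent $z_1,\dots,z_j\in\mathbb Z^{m\times r}$ satisfy
$$
\max_{\|x\|\le1}\|\mathsf M(x)\mathsf Dz_1\wedge\dots\wedge\mathsf M(x)\mathsf Dz_j\|\ge c_0.
$$

*Proof.* Let $\mathcal W=\operatorname{span}(z_1,\dots,z_j)$ and $w=z_1\wedge\dots\wedge z_j$. The coordinates of $w$ are integers, so $\|w\|\ge1$. Let $\mathcal X$ be the space of $m\times r$ matrices vanishing on $\mathcal Z$.

Suppose first that $\mathcal W\not\subseteq\mathcal X$. Then some nonzero coordinate of $w$ involves an index in $\mathcal Z$, so $\|(\bigwedge^j\mathsf D)w\|\ge\eta^{-mr}$. All singular values of $\mathsf M(x)$ are at least $\eta$, so the required norm is at least one.

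Now let $\mathcal W\subseteq\mathcal X$, so that $\mathsf D$ acts trivially on $\mathcal W$. The $j$th exterior power is the orthogonal sum of the spaces
$$
{\textstyle\bigwedge^a}\mathcal E_{\rm s}\wedge{\textstyle\bigwedge^b}\mathcal E_{\rm a}\wedge{\textstyle\bigwedge^{j-a-b}}\mathcal E_\perp,
$$
on which $\bigwedge^j\mathsf M(x)$ acts as $\eta^aK^b$. By (4), this factor is at least one whenever $(1-\mu)a\le\mu b$. Let $\mathsf P(U,x)$ project onto the sum of those summands. It is continuous in $(U,x)$ and does not depend on $p$, and
$$
\|({\textstyle\bigwedge^j}\mathsf M(x))w\|\ge\|\mathsf P(U,x)w\|.\tag{7}
$$

We claim that for every real subspace $\mathcal W\subseteq\mathcal X$, with $w$ the exterior product of a basis, some $x$ in the unit ball has $\mathsf P(U,x)w\ne0$. By (2), the space $\mathcal U=\{X:UX\in\mathcal W\}$ lies in $\mathcal H_d$. Choose $x$ as in (3), and set
$$
a=\dim(\mathcal W\cap\mathcal E_{\rm s}),\qquad b=\dim P_{\mathcal E_{\rm a}}\mathcal W.
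$$
The left side of (3) equals $a$. The space $U\mathcal U$ lies in $\mathcal E_{\rm s}\oplus\mathcal E_{\rm a}$, so rank–nullity gives $\dim\mathcal U\le a+b$. Hence $a\le\mu(a+b)$, and the $(a,b)$ summand is in the range of $\mathsf P(U,x)$.

Choose a basis of $\mathcal W$ adapted to the chain
$$
\mathcal W\cap\mathcal E_{\rm s}\ \subseteq\ \mathcal W\cap(\mathcal E_{\rm s}\oplus\mathcal E_\perp)\ \subseteq\ \mathcal W.
$$
It has groups of sizes $a$, $j-a-b$, and $b$. To contribute to the $(a,b)$ summand, a term of its exterior product must take the $\mathcal E_{\rm a}$ component of every vector in the last group. It must then take the $\mathcal E_\perp$ component of every vector in the middle group. There is exactly one such term, and its factors are linearly independent. This proves the claim.

The function $(U,w)\mapsto\max_{\|x\|\le1}\|\mathsf P(U,x)w\|$ is therefore continuous and positive on the product of $\mathcal T$ with the set of unit decomposable vectors in $\bigwedge^j\mathcal X$. This product is compact, so the function has a positive minimum. Combining this with (7) and $\|w\|\ge1$ finishes the proof. ∎

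### B.3 Proof of Theorem 4.2

For $r\le2$, the claim follows from (F1). Let $r\ge3$ and take a $(d,\mu_r)$-family with common denominator $\omega$.

The map $h(x)=\omega(x)^2\mathsf M(x)\mathsf D$ is invertible and has polynomial entries of bounded degree. Also, $\omega\ge1$, and $\omega$ is bounded on the unit ball. By Lemma B.1 and nondivergence, for at least half of the draws, the lattice $\mathsf M(x)\mathsf D\mathbb Z^{m\times r}$ has no nonzero vector shorter than a constant $c>0$. Its dual is
$$
\mathsf M(x)^{-1}\mathsf D^{-1}\mathbb Z^{m\times r}=(2u)^{-1}\mathsf M(x)^{-1}\mathcal L.
$$
By transference, these draws are accepted if $c_\star=2mr/c$.

For an accepted draw, $\Delta=B'-B$ satisfies
$$
\|\operatorname{sym}(B^\top\Delta)\|_{\rm F}\le c_\star\eta u,\qquad\|(I-P_V)\Delta\|_{\rm F}\le c_\star u,\qquad\|\Delta\|_{\rm F}\le c_\star Ku.
$$
Thus (4) gives
$$
C(B')=2\operatorname{sym}(B^\top\Delta)+\Delta^\top\Delta=O\big(u^{2/(1+\mu_r)}\big).
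$$

Since $Ku\to0$, all entries of $B'$ lie in $[-2,2]$ for large $p$. Those outside $\mathcal Z$ are already floats by (F2). On $\mathcal Z$, the matrix $B$ vanishes by (2), so the entries of $B'$ are $O(Ku)$. Hence (F1) gives $\hat B-B'=O(Ku^2)$, and $Ku^2\le\min\{u,(Ku)^2\}$. The violation bound therefore holds for $\hat B$, and
$$
\operatorname{dist}(\hat B,V)\le\|(I-P_V)\hat B\|\,\|\hat B^\dagger\|=O(u).
$$

For the family of Proposition 4.1(i), the set $\mathcal Z$ is empty and $2/(1+\mu)=4r/(3r+1)$. The same argument then proves the fixed-point statement. ∎

## C Proof of the Convergence Rates

This appendix proves Theorem 4.3. The descent and tracking estimates follow Zhou et al. (2026, Appendix D). The additional point is that the storage error may exceed $\gamma^2$, so it must be paired with $R_t$ and not with the full gradient.

**Product increment.** Write $W_t=B_tA_t$. Theorem 4.2 and $u\le\gamma^{1+\mu_r}$ give $\|C(B_t)\|=O(\gamma^2)$, which proves both feasibility claims. Then $\tilde B_t=B_t+O(\gamma)$ has full rank, so (5) is well defined at every step. Moreover, $W_t$, $W_t^\dagger$, and $\nabla f(W_t)$ are uniformly bounded.

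Expanding (1) gives $\tilde B_t\tilde A_t=W_t-\gamma\Pi_tY_t+O(\gamma^2)$. Theorem 4.2 gives $B_{t+1}B_{t+1}^\top=P_{\tilde B_t}+O(u)$. With (F1), this yields
$$
S_t:=W_{t+1}-W_t=-\gamma\Pi_tY_t+O(u+\gamma^2).\tag{8}
$$
The remainder is $o(\gamma)$. Using $W_{t+1}=W_{t+1}W_{t+1}^\dagger W_{t+1}$, we also obtain
$$
S_t-\Pi_tS_t=(I-P_{B_t})\,S_tW_{t+1}^\dagger S_t\,(I-P_{A_t})=O(\gamma^2).\tag{9}
$$

**Descent.** Smoothness and (9) give $f(W_{t+1})\le f(W_t)+\langle R_t,S_t\rangle+O(\gamma^2)$. Since $Y_t=\operatorname{polar}(J_t)$, we have $\langle R_t,Y_t\rangle\ge\|R_t\|_*-2\|J_t-R_t\|_*$. For large $T$, the remainder in (8) has norm at most $\gamma/2$, so
$$
f(W_{t+1})\le f(W_t)-\tfrac\gamma2\|R_t\|_*+2\gamma\|J_t-R_t\|_*+O(\gamma^2).\tag{10}
$$

**Tracking.** The identity $(I-P_{B_t})P_{B_{t+1}}=(I-P_{B_t})S_tW_{t+1}^\dagger$ and its row analogue show that both projectors move by $O(\gamma)$. Hence $R_{t+1}-R_t=O(\gamma)$.

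Let $\zeta_t=G_t-\nabla f(W_t)$ and $E_t=\bar H_t-R_t$. For $t\ge1$,
$$
E_t=\beta\Pi_t(E_{t-1}+R_{t-1}-R_t)+(1-\beta)\Pi_t\zeta_t.
$$
Define $N_t=\beta\Pi_tN_{t-1}+(1-\beta)\Pi_t\zeta_t$ with $N_{-1}=0$. Conditional unbiasedness gives
$$
\mathbb E\|N_t\|_{\rm F}^2\le\beta^2\mathbb E\|N_{t-1}\|_{\rm F}^2+(1-\beta)^2\sigma^2,
$$
so $\mathbb E\|N_t\|_{\rm F}^2\le(1-\beta)\sigma^2$. Also, $E_0-N_0=O(1)$ and $\|E_t-N_t\|_{\rm F}\le\beta\|E_{t-1}-N_{t-1}\|_{\rm F}+O(\gamma)$. Since $J_t-R_t=\beta E_t+(1-\beta)\Pi_t\zeta_t$,
$$
\mathbb E\|J_t-R_t\|_*=O\Big(\beta^t+\frac\gamma{1-\beta}+\sigma\sqrt{1-\beta}\Big).
$$

Summing (10) now gives
$$
\mathbb E\|R_{\hat t}\|_*=O\Big(\frac1{T\gamma}+\frac1{T(1-\beta)}+\frac\gamma{1-\beta}+\sigma\sqrt{1-\beta}\Big).
$$
The two parameter choices, with $\sigma=0$ in (i), give the stated rates. ∎

## D Proofs of the Lower Bounds

This appendix proves the three parts of Theorem 5.1 in order and then derives Corollary 5.2.

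### D.1 Accuracy

Let $V=\{x:x_2=(1+u/2)x_1,\ x_i=0\text{ for }i>r+1\}$. Suppose $\|C(B)\|\le1/2$, and put $\vartheta=\operatorname{dist}(B,V)$. We may assume $\vartheta\le1/10$.

Since $\|P_Ve_1\|\ge0.6$, we have $\|B^\top e_1\|\ge2^{-1/2}\|P_Be_1\|\ge1/3$. Thus some entry satisfies $|B_{1j}|\ge1/(3\sqrt r)$. By (F3), whether or not $B_{2j}=B_{1j}$,
$$
|B_{2j}-(1+u/2)B_{1j}|\ge u|B_{1j}|/2\ge u/(6\sqrt r).
$$
The vector $\nu=e_2-(1+u/2)e_1$ is orthogonal to $V$ and has norm at most two. Therefore $\|B^\top\nu\|=\|B^\top(P_B-P_V)\nu\|\le3\vartheta$. Combining the two estimates proves (i). ∎

### D.2 Ranks One and Two

Set $s=u/4$ and
$$
v=\sqrt{1-s}\,e_1+\sqrt s\,e_{r+1},\qquad V=\operatorname{span}(v,e_2,\dots,e_r).\tag{11}
$$
Suppose $\|C(B)\|\le u/100$ and $\vartheta=\operatorname{dist}(B,V)\le\sqrt u/100$. Let $E=[e_1\ \cdots\ e_r]$, $M=E^\top B$, and $\Sigma=(I_r-se_1e_1^\top)^{1/2}$.

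The matrix $(I-P_V)E$ has Gram matrix $se_1e_1^\top$ and is within $\vartheta$ of $(I-P_B)E$. Since $\|BB^\top-P_B\|=\|C(B)\|$,
$$
\|MM^\top-\Sigma^2\|\le\|C(B)\|+2\sqrt s\,\vartheta+\vartheta^2\le s/10.
$$

Write $M=HO$ with $H=(MM^\top)^{1/2}$ and $O$ orthogonal. Both $H$ and $\Sigma$ dominate $I/2$. Evaluating
$$
H(H-\Sigma)+(H-\Sigma)\Sigma=H^2-\Sigma^2
$$
as a quadratic form on unit eigenvectors of $H-\Sigma$ gives $\|H-\Sigma\|\le s/10$. Hence $\|M-\Sigma O\|\le s/10$.

If $r=1$, set $x=|M_{11}|$ and $y=\lambda=1$. If $r=2$, choose $j$ with $\lambda=|O_{1j}|\ge2^{-1/2}$. Orthogonality in dimension two forces $|O_{2,3-j}|=\lambda$. Set $x=|M_{1j}|$ and $y=|M_{2,3-j}|$.

In both cases $x$ and $y$ are floats, $y>1/2$, and
$$
\big|y-x-\lambda(1-\sqrt{1-s})\big|\le s/5.
$$
Since $s/2\le1-\sqrt{1-s}\le s$, we obtain $0<y-x\le6s/5<uy$. This contradicts (F3) and proves (ii). ∎

### D.3 Counting Nearly Orthonormal Matrices

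We use a standard circle-method estimate, proved here for completeness.

**Lemma D.1.** Let $k=r(r+1)/2$ and $\varepsilon>0$. For every integer $q\ge2$ and every $S$, the number of $Z\in\{-q,\dots,q\}^{4k\times r}$ with $Z^\top Z=S$ is $O_\varepsilon(q^{4kr-2k+\varepsilon})$.

*Proof.* Write $\mathrm e(t)=e^{2\pi it}$ and
$$
\phi(\theta)=\sum_{z\in\{-q,\dots,q\}^r}\mathrm e\Big(\sum_{j\le l}\theta_{jl}z_jz_l\Big).
$$
By orthogonality of characters, the count is at most $\int_{[0,1]^k}|\phi|^{4k}$. Set
$$
g(t)=\min\{q,\operatorname{dist}(t,\mathbb Z)^{-1}\},\qquad\Psi(t)=\sum_{|h|\le4q}g(ht).
$$
Expanding the square and summing geometric series, after Cauchy–Schwarz in $x$ for the second bound, gives
$$
\Big|\sum_{|x|\le q}\mathrm e(tx^2+t'x)\Big|^2=O(\Psi(t)),\qquad
\Big|\sum_{|x|,|y|\le q}a_xb_y\,\mathrm e(txy)\Big|^2=O(q^2\Psi(t))
$$
for all $t'$ and all $|a_x|=|b_y|=1$. Fixing the other coordinates of $z$, we obtain $|\phi(\theta)|^2=O(q^{2r-2}\Psi(\theta_{jl}))$ for every pair $j\le l$. Using each pair twice bounds the count by
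$$
O\Big(q^{4kr-4k}\Big(\int_0^1\Psi^2\Big)^k\Big).
$$

The function $g$ has integral $O(\log q)$ and variation $O(q)$, so $|\hat g(l)|=O(\min\{\log q,q/|l|\})$. Thus $\hat\Psi(0)=O(q\log q)$, and for $l\ne0$,
$$
|\hat\Psi(l)|\le\sum_{h\mid l,\ |h|\le4q}|\hat g(l/h)|=O\big(\tau(|l|)\min\{\log q,\,q^2/|l|\}\big),
$$
where $\tau$ counts divisors. Parseval's identity and $\tau(l)=l^{o(1)}$ give $\int_0^1\Psi^2=O(q^{2+\varepsilon/k})$, which proves the lemma. ∎

*Proof of Theorem 5.1(iii).* We may assume $\alpha\le2$. For $\kappa>0$, consider the subspaces $V$ for which every $r\times r$ submatrix of an orthonormal basis has smallest singular value at least $\kappa$. Their probability tends to one as $\kappa\to0$, so it suffices to treat them for fixed $\kappa$.

Suppose such a $V$ admits $B$ as in the statement. For large $p$, any $r$ entries of a column of $B$ have Euclidean norm at least $\kappa/2$. Each column therefore has at most $r-1$ entries smaller than $\kappa/(2\sqrt r)$ in magnitude. At least $m-r(r-1)\ge4k$ rows contain no such entry. The floats in these rows lie in $q^{-1}\mathbb Z$ for a power of two $q\asymp1/u$ that depends only on $p$, $\kappa$, and $r$.

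Replace every entry smaller than $u^2$ in magnitude by zero. The distance remains $O(u)$ and the violation remains $O(u^\alpha)$. We count the resulting matrices.

- There are $O(1)$ choices for the positions of $4k$ rows with entries in $q^{-1}\mathbb Z$.
- Each entry of the other rows has $O(p/u)$ possible values.
- Given the other rows, write the chosen rows as $Z/q$. The violation bound confines $Z^\top Z$ to $O((q^2u^\alpha)^k)$ integer matrices.
- The entries of $Z$ are at most $2q$ in magnitude. By Lemma D.1, each of those matrices has $O(q^{4kr-2k+\varepsilon})$ representations.

The total is $O(u^{-mr+\alpha k-2\varepsilon})$. The Grassmannian has dimension $r(m-r)$, so each matrix is within $O(u)$ of a set of subspaces of probability $O(u^{r(m-r)})$. The probability in question is therefore $O(u^{\alpha k-r^2-2\varepsilon})$. Since $\alpha k>r^2$, it tends to zero for small $\varepsilon$. ∎

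### D.4 Proof of Corollary 5.2

**(i)** Suppose $\|C(B)\|\le1/2$, and write $W=BA$ and $W_V=[U\ \ 0]$. Let $P_0$ project onto the first $r$ coordinates of $\mathbb R^n$. The definition of $R$ gives
$$
W(I-P_0)=P_BR(I-P_0),\qquad (I-P_B)W_VP_A=-(I-P_B)R.
$$
Since $P_A=W^\dagger W$ and $\|W^\dagger\|\le\sqrt2/a_-$, the first identity yields $\|P_A-P_0\|\le\sqrt2\|R\|/a_-$. The second then yields
$$
\operatorname{dist}(B,V)=\|(I-P_B)W_VP_0\|\le(1+\sqrt2/a_-)\|R\|_*.
$$

For the subspace in Theorem 5.1(i), every output therefore satisfies $\|R\|_*/u+\|C(B)\|\ge c$ for a constant $c>0$. This is also true when $\|C(B)\|>1/2$. Taking expectations gives $u=O(T^{-1/2})$. For $r\le2$, Theorem 5.1(ii) similarly gives $\|R\|_*/\sqrt u+\|C(B)\|/u\ge c$, and hence $u=O(T^{-1})$.

**(ii)** Take $U=[v\ e_2\ \cdots\ e_r]$ with $v$ from (11). Start from $B_0=[e_1\ \cdots\ e_r]$, $A_0=[I_r\ \ 0]$, and zero momentum. By induction,
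$$
B_t=[b_t\ e_2\ \cdots\ e_r],\qquad A_t=[\operatorname{diag}(a_t,1,\dots,1)\ \ 0],\qquad b_t\in\operatorname{span}(e_1,e_{r+1}).
$$
Indeed, the gradient, the momentum, and the polar factor all have the form $ye_1^\top$ with $y$ in that plane. Hence (1) changes only $a_t$ and $b_t$, and rounding fixes the entries $0$ and $1$.

If $a_t\ne0$, then
$$
\|R_t\|_*=\|a_tb_t-v\|\ge\operatorname{dist}(b_t,\operatorname{span}v),\qquad\|C(B_t)\|=\big|\|b_t\|^2-1\big|.
$$
The rank-one case of Appendix D.2, with coordinates relabeled, gives the stated alternative. Taking expectations as in (i) gives $u=O(T^{-1})$. ∎
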